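\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,algorithm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A Sharp Non-Convexity Threshold for Blockwise Damped BFGS\\ in Distributed Consensus Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BFGS Consensus ALADIN and structured sequential quadratic programming (SQP) methods keep one Broyden--Fletcher--Goldfarb--Shanno (BFGS) matrix per agent, and rely on Powell's damping when an agent is non-convex. This paper shows that this design fails at a definite level of non-convexity. Suppose that, along some direction, the negative curvature of the agents exceeds $1/\sqrt5$ of their positive curvature. Then, arbitrarily close to a regular minimizer, the SQP iteration converges to non-stationary points from an open set of initial data. On a family of strongly convex quadratic problems it does so from almost every starting point. The constant $1/\sqrt5$ is sharp. We further show that BFGS Consensus ALADIN is not locally convergent under the second order sufficient condition, however large its penalty parameter is. Replacing the damping by a shift restores local convergence, with a superlinear rate and no extra communication.
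\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed consensus optimization, $N$ agents minimize the sum $F=\sum_i f_i$ of their private objectives $f_i:\mathbb R^n\to\mathbb R$ by solving
\begin{equation}\label{eq:DC}
\min_{x_1,\dots,x_N,z}\ \sum_{i=1}^N f_i(x_i)\quad\mathrm{s.t.}\quad x_i=z\;|\lambda_i .
\end{equation}
Here $\lambda_i$ is the multiplier of the $i$-th constraint. Let $\nabla F(z^*)=0$, $\lambda_i^*=-\nabla f_i(z^*)$ and $H_i=\nabla^2f_i(z^*)$. The second order sufficient condition (SOSC) reads $\sum_iH_i\succ0$. It allows individual $H_i$ to have negative eigenvalues.

Du and Wang \cite{du2025} adapted the Augmented Lagrangian based Alternating Direction Inexact Newton method (ALADIN) \cite{houska2016} to \eqref{eq:DC}. In their BFGS Consensus ALADIN, an agent uploads one vector per round. From these vectors the master builds one positive definite matrix per agent, using BFGS with Powell's damping \cite{powell1978}. Blockwise updates of this type go back to the multiple shooting SQP method of Bock and Plitt \cite{bock1984}, and they are also used in ALADIN for power grids \cite{engelmann2019}.

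The convergence theory of blockwise BFGS assumes convex blocks \cite{griewank1982,toint1986,griewank1991}. Yet the damping is there to handle non-convex blocks, and non-convex problems are a main motivation for ALADIN. The basic question is therefore:
\textit{Does one damped BFGS matrix per agent give a convergent method when only the sum of the objectives is convex near the solution?}

\textbf{Contribution:} The answer is negative, and we locate the point of failure. Under SOSC, define the \emph{non-convexity ratio} of a unit vector $e$ by
\begin{equation}\label{eq:ratio}
a(e)=\frac{\sum_i\max\{-e^\top H_ie,\,0\}}{\sum_i\max\{e^\top H_ie,\,0\}}\in[0,1).
\end{equation}
For blockwise SQP we prove three results. If $n\ge2$ and $a(e)>1/\sqrt5$ in a direction where no agent has zero curvature, an open set of initial data leads to non-stationary limits (Theorem~\ref{th:trap}). This holds for every smooth problem with such a direction. On a family of quadratic problems the method fails from almost every starting point, whatever the initial matrix of the non-convex agent (Theorem~\ref{th:all}). Below $1/\sqrt5$, it converges globally on two-agent quadratic problems (Theorem~\ref{th:sharp}), so the constant cannot be lowered.

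We then show that BFGS Consensus ALADIN is unstable on one fixed quadratic problem for all large penalties, and that it diverges on a smooth modification of that problem (Theorem~\ref{th:aladin}). This disproves \cite[Theorem~3]{du2025}. Finally, we obtain the intended guarantee, with a superlinear rate, for a shifted update (Theorem~\ref{th:shift}).

\textbf{Organization:} Section~\ref{sec:back} recalls the algorithms and earlier results. Section~\ref{sec:shift} describes the cause of the failure and the shifted update. Section~\ref{sec:conv} contains the theorems, Section~\ref{sec:ex} an example, and Section~\ref{sec:end} the conclusion. Theorem~\ref{th:aladin} is proved in the appendix.

\textbf{Notations:} The iteration index $k$ is a superscript on vectors and matrices and a subscript on scalars. When it is omitted, $(\cdot)^+$ and $(\cdot)^{++}$ denote the next two values. The norm $\|\cdot\|$ is Euclidean or spectral. The letters $c,C$ denote positive constants that do not depend on $k$ and may change from line to line.

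\section{Background and Motivation}\label{sec:back}
\subsection{Preliminaries of BFGS Consensus ALADIN}
Given $B\succ0$, a step $s\ne0$ and a gradient difference $y$, put $b=Bs$, $\beta=s^\top b$ and $\alpha=s^\top y$. The damped update $B^+=\mathcal D(B,s,y)$ is
\begin{equation}\label{eq:damp}
B^+=B-\frac{bb^\top}{\beta}+\frac{\hat y\hat y^\top}{s^\top\hat y},\qquad \hat y=\theta y+(1-\theta)b,
\end{equation}
where $\theta=1$ if $\alpha\ge\beta/5$, and $\theta=\frac{4\beta}{5(\beta-\alpha)}$ otherwise. For $s=0$ we set $B^+=B$. The update commutes with linear changes of variables. Moreover, $B^+\succ0$, $B^+s=\hat y$, $s^\top\hat y=\max\{\alpha,\beta/5\}$ and $\det B^+=(s^\top\hat y/\beta)\det B$; see \cite[Chapters~6 and~18]{nocedal2006}. If $\alpha\le0$, then
\begin{equation}\label{eq:neg}
\begin{gathered}
s^\top B^+s=\beta/5,\qquad \theta\le 4/5,\qquad \theta|\alpha|\le\beta,\\
b-y=(B^+s-y)/(1-\theta).
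\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\small
\caption{BFGS Consensus ALADIN \cite{du2025}}\label{alg:aladin}
\textbf{Initialization:} $\rho>0$, $z^0$, $\lambda_i^0$, and $B_i^0=\rho I$.\\
\textbf{Repeat} for $k=0,1,\dots$:
\begin{enumerate}
\item Agent $i$ uploads
\[x_i^k=\arg\min_x f_i(x)+(\lambda_i^k)^\top x+\tfrac\rho2\|x-z^k\|^2 .\]
\item The master recovers $g_i^k=\rho(z^k-x_i^k)-\lambda_i^k=\nabla f_i(x_i^k)$. If $k\ge1$, it sets
\[B_i^k=\mathcal D(B_i^{k-1},\,x_i^k-x_i^{k-1},\,g_i^k-g_i^{k-1}).\]
\item The consensus quadratic program gives
\begin{align*}
z^{k+1}&=\Big(\sum\nolimits_iB_i^k\Big)^{-1}\sum\nolimits_i(B_i^kx_i^k-g_i^k),\\
\lambda_i^{k+1}&=B_i^k(x_i^k-z^{k+1})-g_i^k .
\end{align*}
\end{enumerate}
\end{algorithm}

With $s_i=x_i^+-x_i$ and $y_i=g_i^+-g_i$, Algorithm~\ref{alg:aladin} satisfies
\begin{equation}\label{eq:local}
y_i+\rho s_i=(B_i+\rho I)(z^+-x_i),\qquad \sum\nolimits_i\lambda_i^+=0 .
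\end{equation}
If Step~1 is replaced by $x_i^k=z^k$, which corresponds to an infinite penalty, we obtain \emph{blockwise SQP} for \eqref{eq:DC}:
\begin{equation}\label{eq:sqp}
\begin{gathered}
s=-\Big(\sum\nolimits_iB_i\Big)^{-1}\nabla F(z),\qquad z^+=z+s,\\
B_i^+=\mathcal D(B_i,s,y_i),\qquad y_i=\nabla f_i(z^+)-\nabla f_i(z).
\end{gathered}
\end{equation}
Here any $B_i^0\succ0$ are allowed. Consecutive steps satisfy
\begin{equation}\label{eq:steps}
\Big(\sum\nolimits_iB_i^+\Big)s^+=-\nabla F(z^+)=\sum\nolimits_i(b_i-y_i).
\end{equation}

\subsection{Limitations of the Existing Theory}
Powell \cite{powell1978b} proved a superlinear rate for SQP with a single damped matrix, assuming among other things that the iterates converge to the solution and that the matrices stay bounded. He later observed that damping can produce very ill-conditioned matrices \cite{powell1985}. The poor performance of positive definite updates on indefinite blocks motivated the symmetric rank-one strategy of \cite{janka2016}. We know of no earlier proof that blockwise damping can prevent convergence to a solution. The classical counterexamples for line search BFGS \cite{dai2002,mascarenhas2014} are of another kind: they build a non-convex objective around a prescribed sequence of iterates.

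For Algorithm~\ref{alg:aladin}, \cite[Theorem~3]{du2025} asserts local linear convergence under SOSC. Its proof needs $B_i$ to stay close to $\nabla^2f_i$, which is not established. The later treatment \cite{du2026a} assumes $H_i\succ0$ for every agent. The global result of \cite{du2026b} assumes strongly convex agents and changes the matrices only finitely often.

\section{Shifted BFGS Consensus ALADIN}\label{sec:shift}
We first describe the failure informally. Suppose that the steps of \eqref{eq:sqp} follow a direction $e$. For an agent with $e^\top H_ie<0$, each update divides $e^\top B_ie$ by $5$, while $B_ie$ hardly changes. Since $\|B_i\|\ge\|B_ie\|^2/e^\top B_ie$, the matrix grows like $5^k$ across $e$ and blocks the motion in that direction. Along $e$, the model omits the negative curvature, so the steps shrink only by the factor $a(e)$. The pattern sustains itself while $s^\top B_is\approx5^{-k}$ is small relative to $\|s\|^2\approx a(e)^{2k}$, that is, when $5a(e)^2>1$.

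Equation \eqref{eq:local} suggests a remedy. The function minimized by agent $i$ has Hessian $\nabla^2f_i+\rho I$, which is positive definite for large $\rho$. We can therefore update $S_i=B_i+\rho I$ without damping:
\begin{equation}\label{eq:shift}
\begin{gathered}
S_i^+=S_i-\frac{S_is_is_i^\top S_i}{s_i^\top S_is_i}+\frac{v_iv_i^\top}{s_i^\top v_i},\\
v_i=y_i+\rho s_i,\qquad B_i^+=S_i^+-\rho I .
\end{gathered}
\end{equation}
As before, the update is skipped if $s_i=0$. We call Algorithm~\ref{alg:aladin} with \eqref{eq:shift} in place of $\mathcal D$ \emph{Shifted BFGS Consensus ALADIN}.

\begin{remark}
The messages and the closed form in Step~3 are unchanged. Individual $B_i$ may now be indefinite, but Step~3 only needs $\sum_iB_i\succ0$. Convexifying by quadratic terms before a secant update is a classical idea \cite{griewank1984,byrd1992}.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
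\subsection{The Threshold for Blockwise SQP}

\begin{theorem}\label{th:trap}
Let $n\ge2$, let the $f_i$ have Lipschitz Hessians near $z^*$, and let SOSC hold. Let $e$ be a unit vector with $e^\top H_ie\ne0$ for all $i$ and $a(e)>1/\sqrt5$. Then, for every neighborhood $U$ of $z^*$, there is a nonempty open set of data $(z^0,B_1^0,\dots,B_N^0)$ from which the iterates of \eqref{eq:sqp} stay in $U$ and converge R-linearly to a point with $\nabla F\ne0$.
\end{theorem}
\textbf{Proof:}
Put $a=a(e)$, $h_i=e^\top H_ie$, $\mathcal P=\{i:h_i>0\}$ and $\mathcal N=\{i:h_i<0\}$. Take $e$ as the first coordinate axis. A bar deletes the first entry of a vector, or the first row and column of a matrix. For $i\in\mathcal P$, fix $A_i\succ0$ with $A_ie=H_ie$. Fix one agent $j\in\mathcal N$, and define
\begin{gather*}
A=\sum_{i\in\mathcal P}B_i,\quad B=\sum_{i\in\mathcal N}B_i,\quad \beta=s^\top Bs,\quad t=\frac{\beta}{\|s\|^2},\\
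d=\frac{s}{e^\top s},\qquad r=\sum_{i\in\mathcal P}\frac{\|b_i-y_i\|}{\|s\|},\\
K=\bar B_j^{-1},\qquad \chi=\|K\bar b_j\|/\sqrt{\beta_j}.
\end{gather*}
Since $B_j\succeq b_jb_j^\top/\beta_j$, we have $\bar b_j^\top K\bar b_j\le\beta_j$ and $\chi^2\le\tr K$.

Call an iteration \emph{$\delta$-good} if $e^\top s\neq0$ and each of
\[\|z-z^*\|,\ \|s\|,\ \|d-e\|,\ t,\ \tr K,\ \max_{i\in\mathcal P}\|B_i-A_i\|\]
is less than $\delta$. Steps 1--3 analyze one such iteration. Constants do not depend on $\delta$, and $o(1)$ refers to $\delta\to0$.

For $i\in\mathcal N$ we have $\alpha_i=(h_i+o(1))\|s\|^2<0$. Thus \eqref{eq:neg} applies, and $\theta_i\le C\beta_i/\|s\|^2\le Ct$. For $i\in\mathcal P$, both $\alpha_i$ and $\beta_i$ are $(h_i+o(1))\|s\|^2$. These updates are undamped, and
\begin{equation}\label{eq:Pvar}
\|B_i^+-B_i\|\le Cr=o(1),\qquad i\in\mathcal P .
\end{equation}
In particular, $cI\preceq A^+\preceq CI$. By \eqref{eq:neg} and \eqref{eq:steps},
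\begin{equation}\label{eq:main}
(A^++B^+)s^+=\sum_{i\in\mathcal N}\frac{B_i^+s}{1-\theta_i}+O(\|s\|).
\end{equation}
Taking the inner product with $s^+$ and using the Cauchy--Schwarz inequality gives $\|s^+\|^2+\beta^+\le C\|s\|^2$.

\emph{Step 1: the matrix $B_j$ stays large across $e$.}
For small $\theta_j$ we have $5\hat y_j\hat y_j^\top\succeq4b_jb_j^\top-C\theta_j^2y_jy_j^\top$. Also, $\theta_j^2\|y_j\|^2/\beta_j\le Ct$ and $I\preceq\delta\bar B_j$. Hence
\[\bar B_j^+\succeq(1-t)\big(\bar B_j+3\bar b_j\bar b_j^\top/\beta_j\big).\]
It follows that $K^+\preceq2K$ and, by the Sherman--Morrison formula,
\begin{equation}\label{eq:trK}
\tr K^+\le\tr K-\tfrac34\chi^2+2\delta t .
\end{equation}
Let $v$ be $\hat y_j$ without its first entry. Multiply $\bar B_j^+=\bar B_j+(5vv^\top-\bar b_j\bar b_j^\top)/\beta_j$ by $K$ on the left and by $K^+v$ on the right. This yields
\[K^+v=\Big(1-\frac{5v^\top K^+v}{\beta_j}\Big)Kv+\frac{\bar b_j^\top K^+v}{\beta_j}K\bar b_j .\]
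Both coefficients have modulus at most one, because $v^\top K^+v\le\beta_j/5$ and $\bar b_j^\top K^+\bar b_j\le2\beta_j$. Therefore $\|K^+v\|\le C(\chi+\delta\sqrt t)\sqrt\beta$.

\emph{Step 2: the next step is nearly $as$.}
Write $s^+=\gamma s+w$ with $e^\top w=0$, so that $|\gamma|\le C$. The last $n-1$ rows of $B_j^+w=b_j^+-\gamma\hat y_j$ give $\bar w=K^+\bar b_j^+-\gamma K^+v$. Thus
\begin{equation}\label{eq:w}
\|w\|\le\chi^+\sqrt{\beta^+}+C(\chi+\delta\sqrt t)\sqrt\beta=o(1)\|s\|,
\end{equation}
where the first term is read as zero if $s^+=0$. Take the inner product of \eqref{eq:steps} with $s$. Since $|s^\top B^+s^+|\le\sqrt{\beta\beta^+}=o(1)\|s\|^2$, we get $\gamma\sum_{\mathcal P}h_i=\sum_{\mathcal N}|h_i|+o(1)$. So $s^+\ne0$, and
\begin{equation}\label{eq:gamma}
\gamma=a+o(1),\qquad\|s^+\|=(a+o(1))\|s\| .
\end{equation}

\emph{Step 3: the quantity $t$ contracts up to an error.}
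Since $\sqrt5a>1$, we can fix $\tau>1$ and $q$ with $\tau^2/(5a^2)<q<1$. We claim that
\begin{equation}\label{eq:t}
t^+\le qt+C\big(\chi^2+(\chi^+)^2\big).
\end{equation}
Put $\sigma=s^\top B^+s=\beta/5$. If $\beta^+\le\tau^2\sigma$, the claim follows from \eqref{eq:gamma}. Otherwise, since $0<\gamma<1$,
\begin{align*}
w^\top B^+(s^+-s)&=\beta^+-(1+\gamma)s^\top B^+s^++\gamma\sigma\\
&\ge(\sqrt{\beta^+}-\sqrt\sigma)(\sqrt{\beta^+}-\gamma\sqrt\sigma)\\
&\ge(1-1/\tau)^2\beta^+ .
\end{align*}
By \eqref{eq:main} and $w^\top B^+w\le4\beta^+$, the left side is at most $Ct\beta^++C\|w\|\|s\|$. Hence $\beta^+\le C\|w\|\|s\|$. With \eqref{eq:w} and $\beta\le5\beta^+$, this gives $\sqrt{t^+}\le C(\chi+\chi^++\delta\sqrt t)$. This proves \eqref{eq:t} for small $\delta$.

Next, $d^+-d=w/e^\top s^+$. For $i\in\mathcal P$ we have $B_i^+s=y_i$, and the Hessians are Lipschitz. Consequently,
\begin{equation}\label{eq:dr}
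\begin{split}
\|d^+-d\|&\le C\big(t+t^++\chi^2+(\chi^+)^2\big),\\
r^+&\le C\big(\|d^+-d\|+\|s\|\big).
\end{split}
\end{equation}

\emph{Step 4: summation.}
Suppose that iterations $0,\dots,m$ are $\delta$-good. Put $T=\sum_{k\le m+1}t_k$ and $X=\tr K^{m+1}+\sum_{k\le m+1}\chi_k^2$. By \eqref{eq:trK} and \eqref{eq:t},
\[X\le C(\tr K^0+\delta T),\qquad T\le C(t_0+X).\]
We now fix $\delta$ so small that these imply $X+T\le C(t_0+\tr K^0)$, and that the factor in \eqref{eq:gamma} is below $(1+a)/2$. Put $\delta_0=t_0+\tr K^0+\|s^0\|+r_0$. By \eqref{eq:Pvar}, \eqref{eq:gamma} and \eqref{eq:dr}, the total variations of $z$, $d$ and the $B_i$, $i\in\mathcal P$, up to iteration $m+1$ are at most $C\delta_0$.

By induction, if iteration $0$ is $(\delta/2)$-good and $\delta_0$ is small enough, then all iterations are $\delta$-good. The steps then decay geometrically, and $\|z^k-z^0\|\le C\|s^0\|$ for all $k$. If $\|s^0\|/\|\nabla F(z^0)\|$ is also small, the limit is not stationary.

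These conditions on the initial data are open. To satisfy them, use the inverse function theorem to choose $z^0$ with $\nabla F(z^0)=(\varepsilon^2,\varepsilon,0,\dots,0)^\top$. Take $B_i^0=A_i$ on $\mathcal P$ and $B_i^0=\diag(1/\Lambda,\Lambda I)$ on $\mathcal N$. As $\Lambda\to\infty$, we have $\bar s^0=O(1/\Lambda)$ and $s^0\to-\varepsilon^2e/\sum_{\mathcal P}h_i$. Hence $t_0\to0$, $\tr K^0\to0$ and $\limsup r_0\le C\varepsilon$. It suffices to take $\varepsilon$ small and then $\Lambda$ large.
\hfill$\blacksquare$

\begin{remark}
A line search that tries the unit step first does not help. Along these runs,
\begin{align*}
F(z^+)-F(z)&=\big(\tfrac{1+a}2+o(1)\big)\nabla F(z)^\top s,\\
\nabla F(z^+)^\top s&=(a+o(1))\nabla F(z)^\top s .
\end{align*}
Given $c_1\le1/2$ and $c_2>a$, every unit step therefore satisfies the strong Wolfe conditions with these parameters if $\delta$ is small.
\end{remark}

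The proof of Theorem~\ref{th:trap} starts from ill-conditioned matrices. The next theorem shows that the method can create them from any initial matrix.

\begin{theorem}\label{th:all}
Let $N=2$, $P\succ0$, $f_1(x)=\frac12x^\top Px$ and $f_2=-af_1$ with $1/\sqrt5<a<1$. Let $B_1^0=P$, and let $B_2^0\succ0$ be arbitrary. If $z^0\ne0$ is not an eigenvector of $P^{-1}B_2^0$, then the iterates of \eqref{eq:sqp} converge to a point other than the unique stationary point $z^*=0$.
\end{theorem}
\textbf{Proof:}
We may assume $P=I$. Then $B_1^k=I$ for all $k$. Drop the index of agent $2$, and put $\mu=1-a$ and
\[R=(I+B)^{-1}(B+aI)=I-\mu(I+B)^{-1}.\]
This matrix commutes with $B$, and it satisfies $aI\preceq R\preceq I$ and $R^2\preceq a^2I+2B$. By \eqref{eq:neg}, \eqref{eq:sqp} and \eqref{eq:steps},
\begin{equation}\label{eq:R}
z^+=Rz,\qquad s^+=R^+s/(1-\theta).
\end{equation}
Hence $(1-\theta)^2\beta^+\le\beta/5$ and $(1-\theta)\|s^+\|\ge a\|s\|$. The ratio $t=\beta/\|s\|^2$ therefore obeys
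\begin{equation}\label{eq:tgeo}
t^+\le t/(5a^2).
\end{equation}
Since $\theta\le\min\{4/5,t/a\}$, the product $\prod_k(1-\theta_k)$ is positive. Thus $\beta_k\le C5^{-k}$. Moreover, $\|R^+s\|\le a(1+t)\|s\|$. So $\|s^k\|\le Ca^k$, and $z^k$ converges.

Let $\ell_k$ be the distance from the origin to the line through $z^k$ and $z^{k+1}$. The assumption on $z^0$ means that $\ell_0>0$. The parallelogram spanned by $z^+$ and $s$ has area $\ell\|s\|$. By \eqref{eq:R}, its image under $R^+$ has area $\ell^+\|R^+s\|$. Let $r\ge r'\ge a$ be the eigenvalues of the compression of $R^+$ to $\operatorname{span}\{z^+,s\}$. Orthogonal projection does not increase area, so
\begin{equation}\label{eq:ell}
\ell^+\ge\frac{rr'\ell\|s\|}{\|R^+s\|}\ge\frac{r}{1+t}\,\ell .
\end{equation}
Using $r\ge a$, we first obtain $\ell_k\ge ca^k$.

The vector $\hat y=-(1-\theta)\mu z^+-as$ lies in the same plane, and $\|\hat y\|\ge\mu\ell/5$. Since $B^+\succeq5\hat y\hat y^\top/\beta$,
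\[1-r\le\frac{\hat y^\top(I+B^+)^{-1}\hat y}{\|\hat y\|^2}\le\frac{\beta}{5\|\hat y\|^2}\le C(5a^2)^{-k}.\]
Thus $\prod_kr_k>0$, and \eqref{eq:ell} gives $\inf_k\ell_k>0$. Finally, $\|z^k\|\ge\ell_k$.
\hfill$\blacksquare$

Unless $B_2^0$ is a multiple of $P$, the excluded starting points form a null set. We now turn to the other side of the threshold.

\begin{theorem}\label{th:sharp}
Let $N=2$, and let $f_1,f_2$ be quadratic with $H_1\succ0$ and $-aH_1\preceq H_2\preceq aH_1$ for some $a<1/\sqrt5$. Let $B_1^0=H_1$. Then the iterates of \eqref{eq:sqp} converge to $z^*$ for every $z^0$ and every $B_2^0\succ0$.
\end{theorem}
\textbf{Proof:}
Choose coordinates with $z^*=0$ and $H_1+H_2=I$, and drop the index of agent $2$. Since $B_1^k=H_1$,
\[z=-H_1s-b,\quad z^+=y-b,\quad \hat y=H_2s-(1-\theta)z^+ .\]
Put $D=s^\top(H_1+B)s=-z^\top s$. From $H_1\succeq\frac23I$ we get $\|z\|^2-\|z^+\|^2=2D-\|s\|^2\ge D/2$. So $\|z^k\|$ is nonincreasing and $\sum_kD_k<\infty$. Suppose that $\lim\|z^k\|>0$.

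Let $\Pi=I-zz^\top/\|z\|^2$, and consider the energy function
\[\Phi=\tr(\Pi B)\ge0 .\]
The matrix $B^\circ=B-bb^\top/\beta\succeq0$ annihilates $s$, so $(z^+)^\top B^\circ z^+=z^\top B^\circ z$. With $\|z^+\|\le\|z\|$, this gives $\tr(\Pi^+B^\circ)\le\tr(\Pi B^\circ)$. Since $B^+\preceq B^\circ+5\hat y\hat y^\top/\beta$,
\begin{equation}\label{eq:Phi}
\Phi^+-\Phi\le\big(5\|\Pi^+H_2s\|^2-\|\Pi H_1s\|^2\big)/\beta .
\end{equation}
The compressions of $H_1$ and $H_2$ to $z^\perp$ add up to the identity, so they commute. They also inherit the assumed inequalities. Hence $\|\Pi H_2u\|\le a\|\Pi H_1u\|$ and $\|u\|\le\frac32\|\Pi H_1u\|$ for $u\perp z$. We have $s-\Pi s=O(D)$, $\Pi^+-\Pi=O(\|s\|)$ and $\|s\|^2=O(D)$. Therefore
\begin{align*}
\|\Pi^+H_2s\|&\le a\|\Pi H_1s\|+CD,\\
\|s\|&\le\tfrac32\|\Pi H_1s\|+CD .
\end{align*}
As $5a^2<1$, the numerator in \eqref{eq:Phi} is at most $-c\|s\|^2+CD^2$. Since $D^2\le C(\|s\|^4+\beta^2)$ and $s^k\to0$, for large $k$ we obtain
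\[\Phi^+-\Phi\le-c\|s\|^2/\beta+C\beta .\]
The $\beta_k$ are summable, so $\|s^k\|^2/\beta_k\to0$. The Cauchy--Schwarz inequality applied to $D^+=(z^+)^\top(H_1+B^+)^{-1}z^+$ now yields
\[D^+\ge\frac{(\beta-\alpha)^2}{s^\top H_1s+\max\{\alpha,\beta/5\}}=(5+o(1))D\]
as $k\to\infty$. This contradicts $\sum_kD_k<\infty$.
\hfill$\blacksquare$

\begin{remark}
Take $n\ge2$, a strongly convex quadratic $f_1$ with $B_1^0=H_1$, and a concave quadratic $f_2$ such that SOSC holds. One may choose $A_1=H_1$ in the proof of Theorem~\ref{th:trap}. Hence \eqref{eq:sqp} converges to $z^*$ from all $(z^0,B_2^0)$ if $\max_ea(e)<1/\sqrt5$, and it does not if $\max_ea(e)>1/\sqrt5$.
\end{remark}

\subsection{Divergence of BFGS Consensus ALADIN}
With a finite penalty, the growth of the matrices has another effect. By \eqref{eq:local}, matrices much larger than $\rho I$ can amplify the disagreement between agents. Write $x=(\xi,\eta)\in\mathbb R^2$ and consider
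\begin{equation}\label{eq:three}
\begin{split}
f_1(x)&=\xi^2+\eta^2+2\varphi(\eta),\\
f_2(x)=f_3(x)&=-\tfrac25\xi^2-\varphi(\eta).
\end{split}
\end{equation}
Here $\varphi$ is smooth and even, vanishes on $[-1,1]$, and satisfies $0\le\varphi''\le0.9\rho$. The sum is $F=\xi^2/5+\eta^2$, so SOSC holds at $(z^*,\lambda^*)=0$. For $\rho\ge100$, all local problems are strongly convex.

\begin{theorem}\label{th:aladin}
Let $\rho\ge100$, and let Algorithm~\ref{alg:aladin} be applied to \eqref{eq:three}.
\begin{enumerate}
\item[a)] If $\varphi=0$, then for every $M>0$ there is a start with $\|(z^0,\lambda^0)\|<1/M$ and $\sup_k\|x_2^k\|>M$.
\item[b)] If $\varphi''(\eta)=0.9\rho$ for $|\eta|\ge2$, then every neighborhood of $(z^*,\lambda^*)$ contains a start from which $\|x_2^k\|\to\infty$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} See the appendix. \hfill$\blacksquare$

Multiplying the $f_i$ and $\rho$ by a common factor gives a counterexample for every $\rho>0$.

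\subsection{Local Convergence of the Shifted Method}
The following proof combines the bounded deterioration technique \cite{dennis1974} with the eigenvalue monotonicity of BFGS \cite{fletcher1970}. The initial matrices need not be accurate. Let $x^*=(z^*,\dots,z^*)$. We take Step~1 to return the local minimizer near $z^*$, which is the global one if $f_i+\frac\rho2\|\cdot\|^2$ is convex.

\begin{theorem}\label{th:shift}
Let the $f_i$ have Lipschitz Hessians near $z^*$, let SOSC hold, and let $\rho>\max_i\|H_i\|$. If $(z^0,\lambda^0)$ is close to $(z^*,\lambda^*)$, then Shifted BFGS Consensus ALADIN is well defined, $x^k\to x^*$ Q-superlinearly, and
\begin{equation}\label{eq:rate}
\|x^k-x^*\|\le(C/k)^{k/2}\|x^0-x^*\|,\qquad k\ge1 .
\end{equation}
If the $f_i$ are quadratic, this holds for every start.
\end{theorem}
\textbf{Proof:}
Put $e_k=\|x^k-x^*\|$, $T_i=H_i+\rho I$ and $E_i=I-T_i^{1/2}S_i^{-1}T_i^{1/2}$. Since $S_i^0=2\rho I\succ T_i\succ0$, the spectra of the $E_i^0$ lie in an interval $[0,1-c]$. Let $u_i$ be the unit vector along $T_i^{1/2}s_i$, with $u_i=0$ if $s_i=0$. While $E_i$ is bounded and the errors are small, the inverse form of \eqref{eq:shift} gives
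\begin{equation}\label{eq:E}
E_i^+=(I-u_iu_i^\top)E_i(I-u_iu_i^\top)+O(e+e^+).
\end{equation}

Fix a small $\delta$ and suppose that $\sum_{j\le k}e_j\le\delta$. By \eqref{eq:E}, the spectra of the $E_i^j$, $j\le k$, lie within $C\delta$ of $[0,1-c]$. Hence $T_i/(1+C\delta)\preceq S_i^j\preceq CI$ and $\sum_iB_i^j\succeq\frac12\sum_iH_i$. So these iterations are well defined, and $e_{j+1}+\|s^j\|\le Ce_j$ for $j\le k$.

The compression in \eqref{eq:E} lowers the squared Frobenius norm by at least $\|E_iu_i\|^2$. It follows that the vectors $r_i=s_i-S_i^{-1}v_i$ satisfy $\|r^j\|\le\vartheta_j\|s^j\|$ with $\sum_{j<k}\vartheta_j^2\le C$. By \eqref{eq:local}, $r_i=x_i^+-z^+$ and $\sum_ig_i^+=-\rho\sum_ir_i$. Thus $\|\nabla F(z^+)\|\le C\|r\|$, and SOSC gives $e^+\le C\|r\|$. We obtain
\[e_{j+1}\le C\vartheta_je_j,\qquad j<k .\]

The inequality of arithmetic and geometric means now yields \eqref{eq:rate} up to index $k$. Hence $\sum_{j\le k+1}e_j\le Ce_0\le\delta$ for small $e_0$, which closes the induction. Since $\vartheta_k\to0$, the convergence is Q-superlinear. For quadratic $f_i$ the error term in \eqref{eq:E} vanishes, and no smallness is needed.
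\hfill$\blacksquare$

\section{Numerical Example}\label{sec:ex}
Theorem~\ref{th:all} covers the customary identity initialization. Let $E=\diag(1,1/\sqrt2)$ and consider
\[\min_{x_1,x_2\in\mathbb R^2}\ \tfrac12\|x_1\|^2-\tfrac14\|Ex_2\|^2\quad\mathrm{s.t.}\quad x_1=Ex_2 .\]
Start blockwise SQP at a feasible point with both blocks equal to $I$. In the variable $z=x_1$, this is Theorem~\ref{th:all} with $P=I$, $a=1/2$ and $B_2^0=\diag(1,2)$. The method therefore fails to minimize $\|z\|^2/4$ from \emph{every} start off the two coordinate axes.

By \eqref{eq:tgeo}, $t_k\le2$. Each step multiplies the directional derivative by $(a+t)/(1+t)\le5/6$, so it satisfies the strong Wolfe conditions with $c_1=10^{-4}$ and $c_2=0.9$. The first iterations from $z^0=(1,1)$ are listed below. The distance $\ell_k$ from the solution to the search line levels off as $B_2^k$ begins to grow.

\begin{center}\small
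\begin{tabular}{ccccc}
\toprule
$k$&$z^k$&$\tr B_2^k$&$t_k$&$\ell_k$\\
\midrule
0&$(1.000,\,1.000)$&3.00&1.308&0.277\\
1&$(0.750,\,0.833)$&1.94&0.284&0.224\\
2&$(0.406,\,0.579)$&2.08&0.084&0.186\\
3&$(0.164,\,0.378)$&5.04&0.048&0.170\\
4&$(0.031,\,0.258)$&20.5&0.036&0.166\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:end}
Powell's damping does not extend blockwise BFGS to non-convex agents. Above the ratio $1/\sqrt5$, blockwise SQP has open sets of runs with non-stationary limits, and this constant is sharp. No choice of penalty makes BFGS Consensus ALADIN locally convergent under SOSC alone, whereas the shifted method converges superlinearly with the same messages. Two cases remain open: the ratio $1/\sqrt5$ itself, and convergence below it for general $N$ and non-quadratic objectives.

\appendix
\section*{Proof of Theorem~\ref{th:aladin}}
A run depends on $(z^0,\lambda^0)$ only through $x^0$. Every $x^0$ arises from a start of size $O(\|x^0\|)$, even one with $\sum_i\lambda_i^0=0$. Take $x_1^0=(1,0)$, $x_2^0=(1,\varepsilon)$ and $x_3^0=(1,-\varepsilon)$. By symmetry, agent $3$ remains the mirror image of agent $2$, the points $z^k$ and $x_1^k$ stay on the $\xi$-axis, and $B_1^k$ stays diagonal.

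Drop the index of agent $2$, and write $x=(\xi,\eta)$, $s=(s_\xi,s_\eta)$, $b=(b_\xi,b_\eta)$, $z^+-x=(p,-\eta)$ and
\[B=\begin{pmatrix}X&A\\A&\Lambda\end{pmatrix},\qquad\kappa=\Lambda-\frac{A^2}{1+X}\ge\frac\Lambda{1+X}.\]
Equation \eqref{eq:local} reads
\begin{equation}\label{eq:A1}
\begin{split}
(\rho-\tfrac45)s_\xi&=(\rho+X)p-A\eta,\\
\rho\eta^+-\varphi'(\eta^+)&=Ap-\Lambda\eta-\varphi'(\eta).
\end{split}
\end{equation}
Once the first entry of $B_1$ equals $2$, it keeps this value. From then on, Step~3 of Algorithm~\ref{alg:aladin} gives
\begin{equation}\label{eq:A2}
\begin{gathered}
(1+X)p=A\eta-\xi/5,\\
Ap-\Lambda\eta=-\kappa\eta-\frac{A\xi}{5(1+X)} .
\end{gathered}
\end{equation}
With $A^2\le X\Lambda$ and \eqref{eq:A1}, we then also have
\begin{equation}\label{eq:A3}
\frac{|A|}{1+X}\le\sqrt\kappa,\qquad|\xi^+|\le2|\xi|+\sqrt\kappa\,|\eta| .
\end{equation}

In Steps 1--4 below, $\varphi=0$. Then $y=(-\frac45s_\xi,0)$ and \eqref{eq:neg} applies. As long as no step vanishes, $\det B^k=\rho^25^{-k}$ and
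\begin{equation}\label{eq:A4}
\begin{gathered}
\beta=(\rho^25^{-k}s_\xi^2+b_\eta^2)/\Lambda,\\
\Lambda^+=\Lambda+\big(5(1-\theta)^2-1\big)b_\eta^2/\beta .
\end{gathered}
\end{equation}
In particular, $\Lambda/5\le(1-\theta)\Lambda\le\Lambda^+\le5\Lambda$. Moreover,
\begin{equation}\label{eq:kappa}
\kappa^+\ge\kappa/6 .
\end{equation}
To see this, note that $(1-\theta)b=\hat y-\theta y$ and
\[\beta/5+\theta^2|\alpha|=(1-\theta)(\theta+\tfrac15)\beta\le5(1-\theta)^2\beta .\]
The Cauchy--Schwarz inequality gives $bb^\top/\beta\preceq5(5\hat y\hat y^\top/\beta+J)$ with $J=\diag(1,0)$. Hence $B+J\preceq6(B^++J)$. Since $\kappa$ is a Schur complement of $B+J$, this proves \eqref{eq:kappa}.

\emph{Step 1: the run with $\varepsilon=0$.}
This run is scalar, with $H_1=2$ and $H_2=H_3=-\frac45$. While the steps are nonzero, $B_1^k=\max\{2,\rho5^{-k}\}$ and $X_k=\rho5^{-k}$. Put $z^0=1$ and
\[P_i^k=x_i^k-z^{k+1},\quad c_i^k=\frac{B_i^k-H_i}{\rho+H_i},\quad E_k=\frac{2z^k}{5\sum_iB_i^k}.\]
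Then $c_i^k\ge0$, and \eqref{eq:local} gives $x_i^{k+1}=z^{k+1}-c_i^kP_i^k$. We claim that $0\le z^k-x_i^k<E_k$ for all $i$ and $k$.

This is clear for $k=0$. Assume it for $k$. The point $z^{k+1}$ is a nonnegative combination of the $x_i^k$ with total weight $1-E_k/z^k$. Hence $0<P_i^k<2E_k$ and $z^{k+1}\ge z^k-2E_k\ge0.6z^k$. For $k=0$ we have $P_i^0=E_0$, $c_i^0<2$ and $E_1\ge3E_0$. For $k\ge1$ we have $c_i^k<1/4$ and $E_{k+1}\ge0.6E_k$. In both cases the claim follows for $k+1$. In particular, $\xi_k>0$, $p_k<0$, and all steps of all agents are negative.

\emph{Step 2: the sign of $\eta$ alternates.}
Put $\omega=s_\xi/p$, $\gamma=p^+/s_\xi$ and $u_k=(-1)^k\eta_k$. From \eqref{eq:A1} and $B^+s=\hat y$,
\begin{equation}\label{eq:A5}
\begin{split}
b_\eta&=(\omega\rho+\Lambda)\eta^++(\omega-1)\Lambda\eta,\\
A^+s_\xi&=(1-\theta)b_\eta-\Lambda^+(\eta^+-\eta).
\end{split}
\end{equation}
Substitution in $\rho\eta^{++}=\gamma A^+s_\xi-\Lambda^+\eta^+$ gives
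\begin{equation}\label{eq:A6}
\begin{split}
u^{++}&=q_1u^++q_0u,\\
\rho q_1&=\Lambda^++\gamma\big(\Lambda^+-(1-\theta)\Lambda\big)-\gamma\omega(1-\theta)\rho,\\
\rho q_0&=\gamma\big(\Lambda^++(1-\theta)(\omega-1)\Lambda\big).
\end{split}
\end{equation}
For $\varepsilon=0$ we have $\Lambda=\rho$, $\gamma>0$, $\omega=(\rho+X)/(\rho-\frac45)$ and $\theta/(1-\theta)=4X/(X+4)$. Thus $q_0>0$ and $q_1=1+\gamma(\theta-\omega(1-\theta))$. We check that $q_1>0$.

If $2\le X\le\rho$, then $4X/(X+4)\ge\omega$, by concavity and a check of the two endpoints. If $X<2$, then \eqref{eq:A2} gives $\gamma\omega=p^+/p<(1+X)/(1+X/5)\le1/(1-\theta)$. In both cases $q_1>0$.

Now $u_0=u_1=\varepsilon$, and every finite part of the run is continuous in $\varepsilon$ at $0$. So $u_k>0$ on any fixed finite range of $k$ when $\varepsilon>0$ is small.

\emph{Step 3: the entry $\Lambda$ becomes large.}
Put $t=\beta/\xi^2$ and $V=\Lambda\eta^2/\xi^2$, and let $\nu$ be a small absolute constant. Call an index \emph{calm} if \eqref{eq:A2} applies and
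\[\xi>0,\quad u>0,\quad\Lambda\ge0.99\rho,\quad X+V\le\sqrt\nu .\]
At a calm index, $|A\eta|\le\sqrt\nu\,\xi$. Then \eqref{eq:A1} and \eqref{eq:A2} give
\begin{equation}\label{eq:A7}
\begin{gathered}
p=-(\tfrac15+O(\sqrt\nu))\xi,\qquad|\omega-1|\le0.01,\\
0.79\le\xi^+/\xi\le0.81 .
\end{gathered}
\end{equation}
Let $(\mathrm I_k)$ be the statement that $k$ is calm and $u_{k+1}\ge u_k/10$. Under $(\mathrm I_k)$, \eqref{eq:A5} gives
\begin{equation}\label{eq:A8}
0.9\Lambda u^+\le|b_\eta|\le3\Lambda u^+,\quad|A^+s_\xi|\le26\Lambda^+u^+ .
\end{equation}
Thus $V^+$ is within absolute constant factors of $b_\eta^2/(\Lambda\xi^2)$. With \eqref{eq:A4} and $X^+=(\det B^++(A^+)^2)/\Lambda^+$, we obtain $X^++V^++\theta\le Ct$ for an absolute $C$.

Suppose also that $t_k\le\nu$. Then $\Lambda^+\ge\Lambda$, and $k+1$ is calm. Hence $0.78\le\gamma\omega\le0.82$, and \eqref{eq:A6} gives $q_1\ge0.17$ and $q_0\ge0.75>0.81^2$. Therefore $(\mathrm I_{k+1})$ holds, and
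\begin{equation}\label{eq:A9}
u_{k+2}/\xi_{k+2}\ge u_k/\xi_k .
\end{equation}

Fix $k_0$ such that $X_k,t_k<\nu/2$ for all $k\ge k_0-1$ when $\varepsilon=0$. By Step~2 and the bound on $q_1$, $(\mathrm I_{k_0})$ holds for small $\varepsilon>0$. Let $T$ be the first $k\ge k_0$ with $t_k>\nu$. Then $(\mathrm I_k)$ holds for $k_0\le k\le T$, and $T\to\infty$ as $\varepsilon\to0$. From now on, constants may depend on $\rho$ and $\nu$, but not on $\varepsilon$.

Call $k\in[k_0,T)$ a \emph{growth index} if $b_\eta^2\ge9\rho^25^{-k}s_\xi^2$. At such an index, $\Lambda^+\ge4\Lambda$ by \eqref{eq:A4}. If $T$ were infinite, \eqref{eq:A8} and \eqref{eq:A9} would make all large $k$ growth indices. Then $V_k\to\infty$, which contradicts calmness. So $T$ is finite.

Let $m$ be the last index in $[k_0,T)$ that is not a growth index. It exists because $k_0$ is such an index for small $\varepsilon$. Then $V_{m+1}\le C5^{-m}$, while $t_T>\nu$ gives $V_{T+1}\ge c$ for small $\varepsilon$. Put $L=\ln\Lambda_T$. For $m<k\le T$ we have $\ln\Lambda_k\le L-(T-k)\ln4$, so $T-m\le CL$. In the same range, \eqref{eq:A1} and \eqref{eq:A8} give $V_{k+1}\le C\Lambda_k^2V_k$. Multiplying these inequalities yields $m\ln5\le L^2/\ln4+CL$. Hence
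\[T\le0.45L^2+CL .\]
In particular, $L\to\infty$ as $\varepsilon\to0$. Since $\xi_{T+1}\ge c\,0.79^T$ and $V_{T+1}\ge c$, we also have
\begin{equation}\label{eq:A10}
\ln|\eta_{T+1}|\ge-0.11L^2-CL .
\end{equation}

\emph{Step 4: the disagreement grows faster than $B$ shrinks.}
Put $Y=\sqrt\kappa\,|\eta|$. By \eqref{eq:kappa}, $\kappa_{T+1}\ge\Lambda_T/12\ge\Lambda_{T+1}/60$. So $\xi_{T+1}\le C_0Y_{T+1}$ for a constant $C_0\ge1$.

By symmetry we may assume $\eta_{T+1}>0$. At index $T$, \eqref{eq:A5} and $\Lambda^+\ge(1-\theta)\Lambda$ give $A^+s_\xi\le\omega\rho\eta^+$. Since $s_\xi<0$ and $0<\xi^+/5\le|s_\xi|$, it follows that $-A^+\xi^+/5\le2\rho\eta^+$. Now \eqref{eq:A2} gives $|\eta_{T+2}|\ge(\kappa_{T+1}/\rho-2)|\eta_{T+1}|$. For small $\varepsilon$, the inequalities
\begin{equation}\label{eq:A11}
|\eta_{k+1}|\ge\frac{\kappa_k}{2\rho}|\eta_k|,\qquad|\xi_k|\le C_0Y_k
\end{equation}
therefore hold at $k=T+1$.

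Put $C_1=50\rho C_0$. If \eqref{eq:A11} holds at $k$ and $\kappa_k\ge C_1$, then \eqref{eq:A3} and \eqref{eq:kappa} give
\[|\xi_{k+1}|\le3C_0Y_k\le\kappa_kY_k/(5\rho)\le Y_{k+1}.\]
By \eqref{eq:A1}--\eqref{eq:A3}, \eqref{eq:A11} then holds at $k+1$.

Let $T'=T+1+\lfloor\log_6(\kappa_{T+1}/C_1)\rfloor$. By \eqref{eq:kappa}, $\kappa_k\ge6^{T'-k}C_1$ for $T<k\le T'$, so \eqref{eq:A11} holds throughout this range. With \eqref{eq:A10},
\[\ln|\eta_{T'}|\ge\Big(\frac1{2\ln6}-0.11\Big)L^2-CL\to\infty\]
as $\varepsilon\to0$. For $\varphi=0$, scaling the start scales all iterates and leaves the matrices unchanged. Scaling by $|\eta_{T'}|^{-1/2}$ proves a).

\emph{Step 5: divergence.}
For small $\varepsilon$, $|\eta_k|\le1$ for $k\le T$, and $|\eta_k|$ increases on $[T+1,T']$. Scale the run by $1/|\eta_{T'}|$. Its start then tends to the solution as $\varepsilon\to0$, and it stays in the strip $|\eta|\le1$ up to index $T'$. Up to that index it is also a run for the function $\varphi$ in b).

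At $T'$ we have $|\eta|=1$, $|\xi|\le\sqrt\kappa$ and $\kappa\ge50\rho$. Hence \eqref{eq:A1}--\eqref{eq:A3} give $|\eta^+|\ge0.8\kappa/\rho$ and $|\xi^+|\le3\sqrt\kappa$. The next iterate thus lies in
\[\Omega=\{(\xi,\eta):|\eta|\ge40,\ |\xi|\le\sqrt\rho\,|\eta|\}.\]
In $\Omega$, we have $|\varphi'(\eta)|\ge0.85\rho|\eta|$ and $\sqrt\kappa\,|\xi|/5\le(\kappa+\rho)|\eta|/10$. For every $B\succ0$, \eqref{eq:A1}--\eqref{eq:A3} therefore give
\[\rho\big(|\eta^+|/10+2\big)\ge|\rho\eta^+-\varphi'(\eta^+)|\ge0.75(\kappa+\rho)|\eta| .\]
It follows that $|\eta^+|\ge7(1+\kappa/\rho)|\eta|$ and $|\xi^+|\le(2\sqrt\rho+\sqrt\kappa)|\eta|\le\sqrt\rho\,|\eta^+|$. The iterates stay in $\Omega$ and diverge, which proves b).
\hfill$\blacksquare$

\end{document}
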